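# How Many Holes Does a Smoothing Spline Need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given data at $n$ distinct $m$-unisolvent knots in $\mathbb R^d$, $m>d/2$, the smoothing spline minimizes the mean squared residual plus $\lambda$ times the integral of the squared $m$-th derivatives over a smooth bounded domain $\Omega$. We ask which hat matrices arise when $\Omega$ and $\lambda$ are free but the topology of $\Omega$ is restricted.

For $d=2$, consider least squares regression on the polynomials of degree $<m$ and $k$ regressors in general position, where $k_0(m)\le k\le n/2$. The least number of holes with which its hat matrix can be approximated arbitrarily well is shown to be of exact order $nk$. The number needed to obtain every symmetric matrix that fixes these polynomials and has its other eigenvalues in $(0,1)$ is of exact order $n^2$. For $d\ge3$, domains diffeomorphic to a ball give all such matrices. The lower bounds rest on a Korn inequality that is uniform over the conformal images of a rectangle.

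AMS Subject Classifications: Primary 41A15; Secondary 62G08, 30C20, 74K20.

Key Words: Smoothing spline, hat matrix, multiply connected domain, Korn inequality, planar separator.

**SIGNIFICANCE AND EXPLANATION**

A multivariate smoothing spline depends on the region over which roughness is measured. In three or more dimensions, a deformed ball can produce any fitted values that the general form of the method allows. In the plane this takes holes, and we determine how many, up to a constant factor. Imitating a regression in general position, with neither very few nor very many regressors, takes about as many holes as its design matrix has entries.

## 1. Introduction.

Suppose a function is observed with error at the knots $\Delta_n=\{t_1,\dots,t_n\}\subset\mathbb R^d$, giving a data vector $z\in\mathbb R^n$. By a *domain* we mean a bounded connected open set with $C^\infty$ boundary. The *holes* of a planar domain are the bounded components of its complement. Fix $m>d/2$ and weights $w_\alpha>0$, and put

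$$J_\Omega(u)=\sum_{|\alpha|=m}w_\alpha\int_\Omega (D^\alpha u)^2 .$$

Cox [3] takes $w_\alpha=1$, and the rotation invariant penalty has $w_\alpha=m!/\alpha!$. Let $\mathcal P$ be the space of polynomials of degree $<m$, and let $M=\dim\mathcal P$. Write $u(\Delta_n)$ for the vector of values of $u$ at the knots, and set $P=\{p(\Delta_n):p\in\mathcal P\}$. The following is assumed throughout.

**Assumption 1.** The knots are distinct, $n>M$, and no nonzero member of $\mathcal P$ vanishes at all of them.

**Definition 1.1.** For a domain $\Omega\supset\Delta_n$ and $\lambda>0$, the smoothing spline is the minimizer over $u\in W_2^m(\Omega)$ of

$$n^{-1}|z-u(\Delta_n)|^2+\lambda J_\Omega(u).$$

The *hat matrix* $A(\Omega,\lambda)$ maps $z$ to the values of the spline at the knots. A symmetric $n\times n$ matrix is *proper* if it is the identity on $P$ and its eigenvalues on $P^\perp$ lie in $(0,1)$.

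Every hat matrix is proper. Cox observes that the choice of interval has no effect when $d=1$, and proves that enlarging $\Omega$ cannot increase the eigenvalues of the hat matrix (Lemma 6.1 of [3]). His Assumption 4 requires $\Omega$ to be simply connected. This looks like a technical convenience, and we ask whether it restricts the estimator. More generally, which smoothers can be obtained with a given number of holes?

**Definition 1.2.** For $d=2$, let $\mathcal S_h$ be the set of matrices $A(\Omega,\lambda)$, where $\lambda>0$ and $\Omega\supset\Delta_n$ has at most $h$ holes. Let $h(A)$ be the least $h$ for which $A$ lies in the closure of $\mathcal S_h$.

For an $n\times k$ matrix $X$, let $\Pi_X$ be the orthogonal projection onto $P+\operatorname{range}X$. Say that $X$ is in *general position* if all its $k\times k$ minors are nonzero. The main result, Theorem 5.1, states that for $d=2$ and every such $X$ with $CM\le k\le n/2$,

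$$cM^{-2}\,nk\le h(\Pi_X)\le 2M\,nk ,$$

where $c$ and $C$ are absolute positive constants. Theorems 5.1 and 6.1 also give the following.

**Corollary 1.3.** *There are absolute constants $c,C>0$ with these properties.*

*(i) If $d=2$ and $n\ge CM$, the least $h$ for which $\mathcal S_h$ contains every proper matrix lies between $cM^{-2}n^2$ and $4Mn^2$.*

*(ii) If $d\ge3$, every proper matrix is the hat matrix of a spline on a simply connected domain.*

**Remarks 1.4.** (i) Our domains depend on the knots and on the target matrix, and $\lambda$ is large. The results do not concern convergence rates on a fixed domain, for which see [3] and Utreras [15]. Smoothing over a given complicated region is treated by Wood, Bravington and Hedley [16]. For $d=1$, even general self-adjoint boundary conditions supply only $m(2m+1)$ parameters; see Raket [12].

(ii) The closest earlier work we know of is in mechanics. Camar-Eddine and Seppecher [1] determine the closure of the three-dimensional elasticity functionals. Guevara Vasquez, Milton and Onofrei [8] show that every balanced positive semidefinite matrix is the response of a spring network, also in the plane. Our upper bounds are synthesis theorems of this kind, with control of the topology. The plan of approximating a network by domains, and then removing the error by a topological argument, follows Colin de Verdière [2].

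(iii) The main contribution is the lower bound. Restrictions imposed by planarity are known for discrete networks (Curtis, Ingerman and Morrow [4]), and Lipton and Tarjan [10] used separators to bound the size of planar circuits from below. A domain with few holes, however, is not a small network. Its shape has infinitely many parameters, and each cross-cut transmits infinitely many degrees of freedom. We know of no earlier bound of this type in terms of the number of holes.

The lower bound is proved as follows. We map $\Omega$ conformally onto the complement of a union of discs, and find a circle that separates many knots but meets few discs. We then cut the dual of the spline problem along this circle. Each arc of the cut costs at most $M$ linear conditions, and the resulting estimate does not depend on the shape of $\Omega$. Sections 2 and 3 prepare this estimate, and Section 4 contains the cutting theorem and a companion theorem on joining domains by tubes.

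## 2. Variational Problems.

For $c\in P^\perp$ define

$$N_\Omega(c)=\sup\{c\cdot u(\Delta_n):J_\Omega(u)\le1\}.$$

**Proposition 2.1.** *The matrix $A=A(\Omega,\lambda)$ is proper. For $c\in P^\perp$, with the inverse taken on $P^\perp$,*

$$\frac{N_\Omega(c)^2}{n\lambda}=c^TA(\mathrm{Id}-A)^{-1}c\ \ge\ c^TAc. \tag{2.1}$$

*Proof.* By Poincaré's inequality, $J_\Omega^{1/2}$ is a Hilbert norm on $W_2^m(\Omega)/\mathcal P$. Hence the least value of $J_\Omega$ among interpolants of $z$ is a quadratic form $z^TKz$ with null space $P$. It follows that $A=(\mathrm{Id}+n\lambda K)^{-1}$ and $N_\Omega(c)^2=c^TK^{-1}c$. #

Now let $d=2$, and let $\|\cdot\|$ denote the $L_2$ norm. For $\mu=(\mu_0,\dots,\mu_m)$ put

$$\mathcal D\mu=\sum_{j=0}^m\partial_1^{m-j}\partial_2^j\mu_j .$$

A square integrable field $\mu$ *carries* $c\in\mathbb R^n$ if it vanishes outside $\Omega$ and $\mathcal D\mu=(-1)^m\sum c_i\delta_{t_i}$ in $\mathbb R^2$.

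**Proposition 2.2.** *The following hold with $C$ depending only on the weights.*

*(i) If $\mu$ carries $c$, then $c\in P^\perp$ and $N_\Omega(c)\le C\|\mu\|$.*

*(ii) Each $c\in P^\perp$ is carried by a field $\mu(c)$, linear in $c$, with $\|\mu(c)\|\le CN_\Omega(c)$.*

*Proof.* By density of smooth functions, $\mu$ carries $c$ exactly when

$$\sum_j\int_\Omega\mu_j\,\partial_1^{m-j}\partial_2^ju=c\cdot u(\Delta_n)\quad\text{for all }u\in W_2^m(\Omega).$$

This gives (i). For (ii), let $u_c$ be the Riesz representer of the right side in $W_2^m(\Omega)/\mathcal P$, and take $\mu_j=w_{(m-j,j)}\partial_1^{m-j}\partial_2^ju_c$ in $\Omega$. #

## 3. Stress Functions.

In this section $d=2$, so that $M=m(m+1)/2$. For $v=(v_1,\dots,v_m)$, with the convention $v_0=v_{m+1}=0$, define

$$(\mathcal Ev)_j=\partial_2v_{j+1}-\partial_1v_j,\qquad 0\le j\le m.$$

Then $\mathcal D\mathcal E=0$. For $m=2$ the $v_j$ are the stress functions of plate theory (Southwell [14]).

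**Lemma 3.1.** *(i) On a connected open set, the solutions of $\mathcal Ev=0$ form a fixed space $\mathcal K$ of polynomial fields of degree $<m$, and $\dim\mathcal K\le M$. A nonzero member of $\mathcal K$ has fewer than $m$ zeros.*

*(ii) For compactly supported $v\in W_2^1(\mathbb R^2)$, $\|\nabla v\|\le C\|\mathcal Ev\|$. For $v\in W_2^1(B)$, where $B$ is a disc of radius $\rho$,*

$$\min_{\kappa\in\mathcal K}\|v-\kappa\|_{L_2(B)}\le C\rho\|\mathcal Ev\|_{L_2(B)} .$$

*(iii) If $\mu\in L_2$ and $\mathcal D\mu=0$ on a simply connected open set, then $\mu=\mathcal Ev$ there for some $v\in W^1_{2,\mathrm{loc}}$.*

*Proof.* (i) The equations give $\partial_2^jv_j=0$ and $\partial_1^{m-j+1}v_j=0$, so $v$ is a polynomial of degree $<m$. They also determine $v$ from its restriction to $x_2=0$. Hence $\dim\mathcal K\le\sum_j(m-j+1)=M$.

The function $V(x,\tau)=\sum v_j(x)\tau^{j-1}$ satisfies $(\partial_2-\tau\partial_1)V=0$, so it is constant on lines of direction $(-\tau,1)$. If $v$ vanishes at $m$ points, then for almost every $x$ the polynomial $V(x,\cdot)$ has $m$ distinct roots. Thus $v=0$.

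(ii) The symbol of $\mathcal E$ is injective at every nonzero complex frequency. The first inequality follows from Plancherel's theorem. For first order constant coefficient operators with this property, Smith [13] proves $\|v\|_{W_2^1}\le C(\|\mathcal Ev\|+\|v\|)$ on bounded Lipschitz domains. Rellich's theorem and scaling give the second inequality.

(iii) On a square, solve $\partial_2v_{j+1}=\mu_j+\partial_1v_j$ in distributions for $j=0,\dots,m-1$. Then $\mu-\mathcal Ev=(0,\dots,0,f)$ with $\partial_2^mf=0$, so $f=\sum_{l<m}f_l(x_1)x_2^l$. The field whose nonzero components are $v_{m-l+i}=g^{(i)}(x_1)x_2^i/i!$, $0\le i\le l$, has

$$\mathcal Ev=(0,\dots,0,-g^{(l+1)}(x_1)x_2^l/l!).$$

Adding such fields removes $f$. Ellipticity gives $v\in W^1_{2,\mathrm{loc}}$. Local solutions differ by members of $\mathcal K$, so they can be glued on a simply connected set. #

**Lemma 3.2.** *Let $G$ be an open rectangle or annulus, let $\zeta_0\in G$, and let $G^\epsilon$ consist of the points of $G$ at distance $>\epsilon$ from $\partial G$. Let $\varphi$ be univalent on $G$ with $\varphi(\zeta_0)=0$ and $|\varphi'(\zeta_0)|=1$. Let $v\in W^1_{2,\mathrm{loc}}(\varphi(G))$ and $e=\|\mathcal Ev\|_{L_2(\varphi(G))}$. There is a $\kappa\in\mathcal K$ such that for all $\epsilon>0$,*

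$$\sup_{G^\epsilon}|\varphi|\le C\epsilon^{-\gamma},\qquad \|(v-\kappa)\circ\varphi\|_{L_2(G^\epsilon)}\le C\epsilon^{-\gamma}e .$$

*Here $C$ and $\gamma$ depend only on $G$, $\zeta_0$ and $m$.*

*Proof.* We may take $\epsilon$ small. Call a quantity *moderate* if it is at most $C\epsilon^{-\gamma}$ for such constants.

Each point of $G^\epsilon$ is joined to $\zeta_0$ by a chain of $O(\log(1/\epsilon))$ discs whose doubles lie in $G$. By Koebe's distortion theorem, $|\varphi|$, $|\varphi'|$ and $1/|\varphi'|$ are moderate on $G^\epsilon$. By the one-quarter theorem there is a $\rho\le1$, with $1/\rho$ moderate, such that $B(x,\rho)\subset\varphi(G)$ for all $x\in\varphi(G^\epsilon)$.

Take a maximal $\rho/4$-separated subset $\{x_i\}$ of $\varphi(G^\epsilon)$ with $x_0=0$. Its cardinality is moderate. Let $\kappa_i$ be the approximant of Lemma 3.1(ii) on $B(x_i,\rho)$. If $|x_i-x_j|\le\rho/2$, the polynomial $\kappa_i-\kappa_j$ is bounded by $Ce$ on a disc of radius $\rho/2$. It is therefore bounded by a moderate multiple of $e$ on $\varphi(G^\epsilon)$. Since that set is connected, the same holds for every $\kappa_i-\kappa_0$.

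Let $\kappa$ be the approximant on the fixed disc about $0$ supplied by the one-quarter theorem. The same comparison applies to $\kappa-\kappa_0$. Summing over $i$ and changing variables finishes the proof. #

Write $R_s=(-s,s)\times(-1,1)\subset\mathbb C$. The point of the next result is that its constant is independent of $\varphi$.

**Proposition 3.3.** *Let $0<\eta\le1$. Let $\varphi$ be univalent on $R_\eta$ and extend to a diffeomorphism of its closure. Suppose $v\in W_2^1(\varphi(R_\eta))$ has zero trace on the images of the horizontal sides. Then*

$$\int_{R_{\eta/2}}|v\circ\varphi|^2\le C(m,\eta)\int_{\varphi(R_\eta)}|\mathcal Ev|^2 .$$

*Proof.* Translating and dilating the image changes neither side, so assume $\varphi(0)=0$ and $|\varphi'(0)|=1$. Take $e$ and $\kappa$ from Lemma 3.2, and fix a norm $|\cdot|$ on $\mathcal K$. Put $\tilde v=v\circ\varphi$ and $E(s)=\int_{R_s}|\nabla\tilde v|^2$.

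Step 1. Let $\eta/2\le s<t\le3\eta/4$. Choose a cutoff, depending only on $\operatorname{Re}\zeta$, that equals $1$ on $R_s$ and $0$ off $R_t$. Transplant it by $\varphi$ and multiply $v$ by it. The product extends by zero to an element of $W_2^1(\mathbb R^2)$. Lemma 3.1(ii) and the conformal invariance of the Dirichlet integral give

$$E(s)\le Ce^2+C(t-s)^{-2}\int_{R_t}|\tilde v|^2 .$$

Let $\epsilon<\eta/4$. Within distance $\epsilon$ of the horizontal sides we integrate along vertical lines, and elsewhere we use Lemma 3.2. With a larger $\gamma$, this gives

$$\int_{R_t}|\tilde v|^2\le\epsilon^2E(t)+C\epsilon^{-\gamma}(e^2+|\kappa|^2).$$

Taking $\epsilon$ to be a small multiple of $t-s$, we obtain

$$E(s)\le\tfrac12E(t)+C(t-s)^{-\gamma-2}(e^2+|\kappa|^2).$$

As in Chapter V of Giaquinta [6], iterate this along a sequence increasing from $\eta/2$ to $3\eta/4$ with increments proportional to $\tau^j$, where $1/2<\tau^{\gamma+2}<1$. Since $E(3\eta/4)<\infty$, we get $E(\eta/2)\le C(e^2+|\kappa|^2)$. Poincaré's inequality on vertical lines then yields

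$$\|\tilde v\|^2_{W_2^1(R_{\eta/2})}\le C(e^2+|\kappa|^2). \tag{3.1}$$

Step 2. It remains to show that $|\kappa|\le Ce$. If this fails, there are $\varphi_j,v_j$ with $|\kappa_j|=1$ and $e_j\to0$. Along a subsequence, $\kappa_j\to\kappa\ne0$ and $\varphi_j$ converges locally uniformly to a univalent $\varphi$. By (3.1) and Lemma 3.2, $\tilde v_j\to\kappa\circ\varphi$ weakly in $W_2^1(R_{\eta/2})$. Thus $\kappa\circ\varphi$ has zero trace on the top side, and tends to zero along almost every vertical line.

A univalent function has finite nontangential limits almost everywhere, and has no single limit on a set of positive measure. This is proved for the disc in Duren [5], Theorems 2.2 and 3.16, and transfers to a rectangle by the Riemann map. But almost all limits of $\varphi$ on the top of $R_{\eta/2}$ lie in the finite zero set of $\kappa$. This is a contradiction. #

## 4. Cutting and Joining Domains.

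We first need a separator for an unbalanced partition. The use of a random circle comes from Miller, Teng, Thurston and Vavasis [11] and Har-Peled [9].

**Lemma 4.1.** *There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $O_0,\dots,O_h$ be disjoint closed discs in the plane, let $y_1,\dots,y_n$ be distinct points outside them, and let $b$ be an integer with $2\le b\le c_0n$. There is a closed annulus, centered at one of the points and with ratio of radii $1+(8n+16h+24)^{-1}$, such that:*

*(i) it contains none of the points, and at least $b$ of them lie on each side of it;*

*(ii) every disc that meets it meets both of its boundary circles transversally;*

*(iii) at most $C_0(1+\sqrt{hb/n})$ discs meet it.*

*Proof.* Let $r_i>0$ be the least radius for which the closed disc $B(y_i,r_i)$ contains at least $b$ of the points. A set of diameter $<r$ contains fewer than $b$ points with $r_i\ge r$. Hence, for an absolute $C_1$,

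$$\text{a disc of radius }5r\text{ contains at most }C_1b\text{ points with }r_i\ge r. \tag{4.1}$$

Call $i$ *bad* if fewer than $b$ points lie outside $B(y_i,2r_i)$. Applying (4.1) at the bad point with the smallest $r_i$ shows that at most $(C_1+1)b$ indices are bad. Choose $c_0$ so that this is at most $n/2$.

Let $\rho_j$ be the radius of $O_j$. Put $a_{ij}=\min(1,2\rho_j/r_i)$ if $O_j$ meets $B(y_i,2r_i)$, and $a_{ij}=0$ otherwise. A circle about $y_i$ with radius uniformly distributed in $(r_i,2r_i)$ meets $O_j$ with probability at most $a_{ij}$. We split $\sum a_{ij}$ at a level $\tau\in(0,1]$.

Fix $i$. The set $O_j\cap B(y_i,3r_i)$ contains a disc of radius $a_{ij}r_i/2$ whenever $a_{ij}>0$. Comparing areas gives $\sum_ja_{ij}^2\le36$, so the terms with $a_{ij}\ge\tau$ sum to at most $36/\tau$.

Now fix $j$. A term with $0<a_{ij}<\tau$ has $r_i\in[r,2r)$, where $r=2^{l+1}\rho_j/\tau$ for some integer $l\ge0$. The term is at most $2^{-l}\tau$, and $y_i$ is within $5r$ of the center of $O_j$. By (4.1) these terms sum to at most $2C_1b\tau$. Therefore

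$$\sum_{i,j}a_{ij}\le36n/\tau+2C_1(h+1)b\tau .$$

Take $\tau=\min\{1,\sqrt{n/((h+1)b)}\}$. For a suitable $C_0$, some index $i$ that is not bad has $\sum_ja_{ij}\le\frac12C_0(1+\sqrt{hb/n})$. By Markov's inequality, the circles about $y_i$ that satisfy (iii) account for at least half of $(r_i,2r_i)$.

Subdivide this interval at the distances from $y_i$ to the other points, and at the least and greatest distances from $y_i$ to each disc. There are at most $n+2h+3$ subintervals, and the set of discs met is constant on each. One of those satisfying (iii) has length at least $r_i/(2n+4h+6)$. Its middle half contains the radii of the required annulus. #

For $I\subset\{1,\dots,n\}$, let $c_I$ be the vector that agrees with $c$ on $I$ and is zero elsewhere.

**Theorem 4.2.** *Let $d=2$, let $\Omega\supset\Delta_n$ have $h$ holes, and let $b$ be an integer with $2\le b\le c_0n$. There are a set $I$ with $b\le|I|\le n-b$, and a subspace $W$ of $P^\perp$ of codimension at most*

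$$q(h,b)=M\min\{h+1,\ C_0(1+\sqrt{hb/n})\},$$

*such that every $c\in W$ satisfies*

$$c_I\in P^\perp,\qquad N_\Omega(c_I)\le\Lambda N_\Omega(c).$$

*The constant $\Lambda$ depends only on $n,h,m$ and the weights.*

*Proof.* By Koebe's theorem on circle domains (Goluzin [7], Chapter V), $\Omega$ is conformally equivalent to the Riemann sphere with $h+1$ disjoint closed discs removed. Arrange that $\infty$ is the image of a point of $\Omega$ other than a knot. Apply Lemma 4.1 to these discs and the images of the knots. Let $I$ index the knots on the inner side of the annulus, and let $\nu$ be the number of discs that meet it. Write $\mu=\mu(c)$ as in Proposition 2.2.

Suppose first that $\nu\ge1$. The discs divide the annulus into $\nu$ quadrilaterals. The part of $\Omega$ corresponding to one of them is a conformal image $\varphi(R_{\eta'})$. Here the horizontal sides go to $\partial\Omega$, and the left side corresponds to the inner circle. Comparison of extremal lengths with the annulus gives

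$$\eta'\ge4\eta,\qquad \eta=(8\pi)^{-1}\log\bigl(1+(8n+16h+24)^{-1}\bigr).$$

Since $\partial\Omega$ is smooth, $\varphi$ is a diffeomorphism on the closure of $R_{2\eta}$.

Attach thin collars outside $\Omega$ along the top and bottom of $\varphi(R_{2\eta})$. This produces a simply connected open set in which $\mathcal D\mu=0$, so $\mu=\mathcal Ev$ there. On each collar $\mu=0$, and so $v$ equals a member of $\mathcal K$. Normalize $v$ to vanish on the bottom collar. Its value on the top collar is then a linear function of $c$. Let $W$ be the subspace on which all $\nu$ of these values vanish. Its codimension is at most $M\nu$.

Define $\chi$ on $\Omega$ to be $1$ on the inner side of the annulus and $0$ on the outer side. In each quadrilateral let $\chi\circ\varphi$ be a fixed smooth function of $\operatorname{Re}\zeta$ that decreases from $1$ to $0$ within $(-\eta/2,\eta/2)$. For $c\in W$ set

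$$\mu'=\mathcal E(\chi v)\ \text{ in each }\varphi(R_{2\eta}),\qquad \mu'=\chi\mu\ \text{ in the rest of }\Omega,$$

and $\mu'=0$ outside $\Omega$. Because $v$ vanishes on both collars, the formula $\mu'=\mathcal E(\chi v)$ holds across them, and $\mathcal D\mu'=0$ in each enlarged set. Near every other point, $\mu'$ equals either $\mu$ or $0$. Hence $\mu'$ carries $c_I$. By conformal invariance and Proposition 3.3,

$$\int_{\varphi(R_{2\eta})}|\nabla\chi|^2|v|^2\le C\int_{R_{\eta/2}}|v\circ\varphi|^2\le C\int_{\varphi(R_\eta)}|\mu|^2 .$$

Thus $\|\mu'\|\le C(m,\eta)\|\mu\|$, and Proposition 2.2 gives the result.

If $\nu=0$, the whole annulus corresponds to a subset of $\Omega$. A stress function for $\mu$, continued once around it, changes by a member of $\mathcal K$ that is linear in $c$. Let $W$ be the subspace where this period vanishes, which has codimension at most $M$. For $c\in W$, take $\kappa$ from Lemma 3.2 and a fixed radial cutoff $\chi$, and use $\mu'=\mathcal E(\chi(v-\kappa))$ in the annulus. The same estimate follows from Lemma 3.2 with a fixed $\epsilon$. #

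For the rest of this section $d\ge2$ is arbitrary, and we write $x=(x',x_d)$.

**Definition 4.3.** A *linkage* consists of finitely many disjoint connected open sets $U_i$, called plates, whose union contains the knots, and finitely many distinct points $x_e$, called joints. Near $x_e$, two plates $U_{e+}$ and $U_{e-}$ are the regions above and below a smooth graph $x_d=g(x')$ through $x_e$. The plates must be connected to one another through the joints.

A *state* $p=(p_i)$ assigns a polynomial $p_i\in\mathcal P$ to each plate. Its jumps are $[p]_e=(p_{e+}-p_{e-})(x_e)$. We require that only the zero state has $p(\Delta_n)=0$ and all jumps zero. For stiffnesses $\beta_e>0$, the matrix $A_\beta$ maps $z$ to $p^*(\Delta_n)$, where $p^*$ minimizes

$$F(p)=|z-p(\Delta_n)|^2+\sum_e\beta_e[p]_e^2 .$$

A *skeleton* is a connected union of disjoint smoothly embedded closed balls, containing the knots in their interiors, and disjoint thin solid tubes, each joining two of the balls.

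**Theorem 4.4.** *Let a linkage, a compact set of positive stiffness vectors $\beta$, and $\epsilon_0>0$ be given. There are $\lambda,\delta>0$, a skeleton $Y$ with one tube for each joint, and diffeomorphisms $\Psi_\beta$ of $\mathbb R^d$ fixing the knots, with the following property. For every domain $\Omega\supset Y$ with $|\Omega\setminus Y|<\delta$, the matrix $A(\Psi_\beta\Omega,\lambda)$ is continuous in $\beta$ and lies within $\epsilon_0$ of $A_\beta$.*

*Proof.* Fix a small $\epsilon>0$. Let $e_m>0$ be the least value of $\int|\chi^{(m)}|^2$ over $\chi\in W^m_{2,\mathrm{loc}}(\mathbb R)$ that equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Choose a smooth such $\chi$ with $\operatorname{supp}\chi'\subset(-1,1)$ and integral at most $(1+\epsilon)e_m$. For $\phi\in W_2^m(-2,2)$ and real $a_\pm$ we have

$$e_m(a_+-a_-)^2\le(1+\epsilon)\int|\phi^{(m)}|^2+C_\epsilon\max_\pm\sup_{1\le\pm y\le2}|\phi(y)-a_\pm|^2. \tag{4.2}$$

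Indeed, normalize $a_-=0$ and $a_+=1$. If no $C_\epsilon$ worked, a weak limit of counterexamples would contradict the definition of $e_m$.

Step 1: the domains. We choose $\ell$, then $\omega$, then $\delta$ sufficiently small. Use coordinates $x_e+(\xi,y)$ near a joint. By pushing thin disjoint fingers out of a small ball, form a smooth closed ball $G_i\subset U_i$ with the knots of $U_i$ in its interior. Give the fingers at the joints flat ends, so that for some $\rho\le\ell$ each cylinder

$$Z_e=\{|\xi|\le\rho,\ |y|\le2\ell\}$$

meets $\bigcup G_i$ exactly in its part $|y|\ge\ell$. These cylinders are disjoint and contain no knots.

Let $T_e\subset Z_e$ be the coaxial tube of radius $\omega\beta_e^{1/(d-1)}$. Its cross section has measure $a\beta_e$, where $a$ is proportional to $\omega^{d-1}$. Put

$$Y_\beta=\bigcup G_i\cup\bigcup T_e,\qquad n\lambda=\frac{\ell^{2m-1}}{w_{(0,\dots,0,m)}\,e_m\,a},$$

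and let $Y$ be the set obtained when all $\beta_e=1$. Dilations in $\xi$, cut off inside the $Z_e$, give diffeomorphisms $\Psi_\beta$ that depend smoothly on $\beta$ and map $Y$ onto $Y_\beta$. Pulling the spline problem back to $\Omega$ gives a continuous family of coercive forms, which proves the continuity assertion. Write $J$ for the penalty on $\Psi_\beta\Omega$.

Step 2: upper estimate. Given a state $p$, let $u_p=p_i$ on $G_i$ and $u_p=p_{e-}+\chi(y/\ell)(p_{e+}-p_{e-})$ on $Z_e$. Extend $u_p$, linearly in $p$, to a smooth function of compact support. On $Z_e$,

$$\partial_d^mu_p=\ell^{-m}\chi^{(m)}(y/\ell)[p]_e+O(\ell^{1-m}|p|),$$

and the other derivatives of order $m$ are $O(\ell^{1-m}|p|)$. The set $\Psi_\beta\Omega\setminus Y_\beta$ has measure $O(\delta)$. For small $\ell$ and $\delta$ it follows that

$$n\lambda J(u_p)\le\sum\beta_e[p]_e^2+C\epsilon|p|^2. \tag{4.3}$$

Step 3: lower estimate. Given $u\in W_2^m(\Psi_\beta\Omega)$, the Sobolev and Poincaré inequalities provide $p_i\in\mathcal P$ with $\sup_{G_i}|u-p_i|^2\le C(G_i)J(u)$. Since $\lambda\to\infty$ as $\omega\to0$, we may arrange that

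$$\sup_{G_i}|u-p_i|^2\le\min(\epsilon^2,\epsilon/C_\epsilon)\,n\lambda J(u). \tag{4.4}$$

Apply (4.2) to the rescaled restriction of $u$ to almost every vertical line in $T_e$, with $a_\pm=p_{e\pm}(x_e)$. Integrate over the cross section and sum over $e$. If $C_\epsilon\ell^2\le\epsilon$, the result is

$$\sum\beta_e[p]_e^2\le(1+C\epsilon)\,n\lambda J(u)+C\epsilon|p|^2. \tag{4.5}$$

Now let $u$ be the spline for data with $|z|\le1$. Comparison with $0$ gives $|z-u(\Delta_n)|^2+n\lambda J(u)\le1$. Comparison with $u_{p^*}$, together with (4.3)–(4.5), gives

$$F(p)\le F(p^*)+C\epsilon(1+|p|^2).$$

But $F(p)-F(p^*)\ge c|p-p^*|^2$, uniformly in $\beta$. Hence $|u(\Delta_n)-A_\beta z|\le C\sqrt\epsilon$, where $C$ does not depend on $\epsilon$. #

## 5. Main Theorem.

**Theorem 5.1.** *Let $d=2$ and $m\ge2$, and let Assumption 1 hold. There are absolute constants $c,C>0$ for which the following are true.*

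*(i) If $X$ is an $n\times k$ matrix in general position and $CM\le k\le n/2$, then*

$$cM^{-2}nk\le h(\Pi_X)\le2Mnk .$$

*(ii) If $h\ge4Mn^2$, then $\mathcal S_h$ is the set of all proper matrices.*

*(iii) Suppose $n\ge CM$, and no nonzero polynomial of degree $\le m$ vanishes at $M+m+1$ of the knots. Then the hat matrix of least squares regression on the polynomials of degree $\le m$ is not in the closure of $\mathcal S_0$.*

**Remark 5.2.** Regression of degree $m-1$ is obtained on every domain as $\lambda\to\infty$. Part (iii) says that simply connected domains cannot reach the next degree. For instance, when $m=2$ and there are sufficiently many knots, no six on a conic, they cannot approximate quadratic regression.

We prove the theorem from two lemmas.

**Lemma 5.3.** *Let $d=2$, let $X$ be in general position with $k\le n/2$, and suppose $\Pi_X$ lies in the closure of $\mathcal S_h$. For every integer $b$ with $2\le b\le\min(k,c_0n)$,*

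$$b\le q(h,b)+\operatorname{rank}\Pi_X-k .$$

*Proof.* Let $A_j=A(\Omega_j,\lambda_j)\in\mathcal S_h$ tend to $\Pi_X$, and put $L=\ker\Pi_X$. Let $L_j\subset P^\perp$ be spanned by the eigenvectors of $A_j$ with eigenvalues below $1/2$. Then $L_j\to L$, and these eigenvalues tend to zero. By (2.1),

$$\sup\{N_{\Omega_j}(c)^2/(n\lambda_j):c\in L_j,\ |c|\le1\}\to0 .$$

Apply Theorem 4.2 to each $\Omega_j$. Along a subsequence the set $I$ is fixed, and $L_j\cap W_j$ converges to a subspace $L'\subset L$ with

$$\dim L'\ge n-\operatorname{rank}\Pi_X-q(h,b). \tag{5.1}$$

If $c^j\in L_j\cap W_j$ tends to $c\in L'$, then

$$(c^j_I)^TA_jc^j_I\le\Lambda^2N_{\Omega_j}(c^j)^2/(n\lambda_j)\to0 .$$

So $c_I\in L$, and hence also $c_{I^c}\in L$.

Since $X^T$ annihilates $L$ and $X$ is in general position, the vectors of $L$ supported in a set $S$ form a space of dimension at most $|S|-\min(|S|,k)$. One of $I,I^c$ has at least $k$ elements, and the other has at least $b$. Thus $\dim L'\le n-k-b$. Compare this with (5.1). #

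**Lemma 5.4.** *Let $d\ge2$ and $\epsilon>0$. Suppose that either*

*(a) $A$ is the orthogonal projection onto a space $V\supset P$ of dimension $M+r$, $r\ge1$; or*

*(b) $A$ is proper.*

*There are a skeleton $Y$ and numbers $\lambda,\delta>0$ such that every domain $\Omega\supset Y$ with $|\Omega\setminus Y|<\delta$ has an image $\Omega'\supset\Delta_n$, under a diffeomorphism of $\mathbb R^d$, with the following property. In case (a), $A(\Omega',\lambda)$ is within $\epsilon$ of $A$, and $Y$ has at most $2Mnr$ tubes. In case (b), $A(\Omega',\lambda)=A$, and $Y$ has at most $4Mn^2$ tubes.*

*Proof.* Step 1: the regressors. In case (a), let $v_1,\dots,v_r$ be a basis of $V\cap P^\perp$, and put $N=n-1$. In case (b), put $r=n-M$ and $N=n-1+r$, and define on $\mathbb R^r$

$$Q_\theta(a)=\sum_{1\le i\le l\le r}\theta_{il}(a_i+\dots+a_l)^2 .$$

These squares form a basis of the quadratic forms, since their second differences in $(i,l)$ give the products $a_ia_l$. The form $Q_{\mathbf 1}$, with all $\theta_{il}=1$, is positive definite. We can therefore choose a basis $v_1,\dots,v_r$ of $P^\perp$ in which the quadratic form of $A^{-1}-\mathrm{Id}$ is $Q_{\mathbf 1}$.

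Step 2: the plates. Choose $\xi\in\mathbb R^{d-1}$ so that the polynomial

$$s(x)=x_d-x_1^{m-1}+\xi\cdot x'$$

takes distinct values at the knots. Then $s\in\mathcal P$, and $(x',s)$ are global coordinates. Relabel the knots and choose levels $\sigma_0<\dots<\sigma_{N+1}$ with $\sigma_{i-1}<s(t_i)<\sigma_i$ for $1\le i\le n$. For $1\le l\le r$ let

$$F_l(s)=L_l(s)+\sum_{j=1}^N\gamma_{jl}(s-\sigma_j)_+ ,$$

where $L_l$ is affine. The coefficients are chosen in three stages. First solve a triangular system for the $\gamma_{jl}$ with $j<n$, so that the vector $(F_l(s(t_i)))_i$ equals $-v_l$ modulo $P$. Next, in case (b), set $\gamma_{n-1+i,l}=1$ for $i\le l$ and $0$ for $i>l$. Finally choose the $L_l$ so that all slopes of all $F_l$ are positive and

$$F_1<\dots<F_r<\min_i(t_i)_1\quad\text{on }[\sigma_0,\sigma_{N+1}].$$

The functions $f_l=(x_1-F_l(s))_+$ then satisfy $f_l(\Delta_n)=v_l$ modulo $P$.

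Within the slab $\sigma_0<s<\sigma_{N+1}$, take as plates $U_0=\{x_1<F_1(s)\}$ and

$$U_{jl}=\{\sigma_j<s<\sigma_{j+1},\ F_l(s)<x_1<F_{l+1}(s)\},\qquad 0\le j\le N,\ 1\le l\le r,$$

where $F_{r+1}=\infty$. There are $(2N+1)r$ faces between plates. Each is an open piece of the zero set of a polynomial $\pi=x_d-g(x')$ of degree exactly $m-1$. Division by $\pi$ shows that a member of $\mathcal P$ vanishing on the face is a constant multiple of $\pi$. Hence we can put $M-1$ joints on the face, called *pins*, so that vanishing at the pins already forces this.

We claim that the states with no jump at any pin are exactly

$$p_0+\sum_la_lf_l,\qquad p_0\in\mathcal P,\ a\in\mathbb R^r. \tag{5.2}$$

These states are continuous, so they have no such jumps. Conversely, take a state with no jump at any pin, and put $p_{j0}=p_0$. If $F_{jl}$ is the affine piece of $F_l$ on $(\sigma_j,\sigma_{j+1})$, then

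$$p_{jl}-p_{j,l-1}=a_{jl}(x_1-F_{jl}(s))$$

for some constants $a_{jl}$. Moreover $p_{jl}-p_{j-1,l}$ is a multiple of $s-\sigma_j$ for every $l\ge0$. Restricting to $s=\sigma_j$ gives $(a_{jl}-a_{j-1,l})(x_1-F_l(\sigma_j))=0$. So $a_{jl}$ does not depend on $j$, which proves the claim. A state (5.2) that vanishes at the knots is zero, and so we have a linkage.

Step 3: case (a). Let the common stiffness of the pins tend to infinity. The minimizing states stay bounded and converge to the least squares fit among the states (5.2). Thus $A_\beta\to A$, and Theorem 4.4 applies. There are $(M-1)(2n-1)r\le2Mnr$ joints.

Step 4: case (b). For $i\le l$ and $j=n-1+i$, the polynomials of the state (5.2) on $U_{jl}$ and $U_{j-1,l}$ differ by

$$-(a_i+\dots+a_l)(s-\sigma_j).$$

Push a small piece of the face between these plates off the level $s=\sigma_j$, keeping it a smooth graph and avoiding pins and knots. Put a further joint $x_e$ on the displaced piece, with stiffness $\theta_{il}/(s(x_e)-\sigma_j)^2$. On the states (5.2), the new joints contribute $Q_\theta(a)$. The total number of joints is at most $4(M-1)n^2+n^2\le4Mn^2$.

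Let $K_\theta$ be the symmetric matrix that vanishes on $P$ and has the form $Q_\theta$ in the basis $(v_l)$. The map $\theta\mapsto B_\theta=(\mathrm{Id}+K_\theta)^{-1}$ is a homeomorphism from $\{\theta:Q_\theta>0\}$ onto the proper matrices, and $B_{\mathbf 1}=A$. Let $\Theta$ be the closed ball of radius $1/2$ about $\mathbf 1$. As the pins stiffen, $A_\beta\to B_\theta$ uniformly on $\Theta$.

By Theorem 4.4 and Proposition 2.1, we may therefore arrange that $A(\Psi_\beta\Omega,\lambda)=B_{g(\theta)}$, where $g$ is continuous and $|g(\theta)-\theta|\le1/2$ on $\Theta$. Brouwer's theorem gives a fixed point of $\theta\mapsto\mathbf 1+\theta-g(\theta)$. At that point the hat matrix is $A$. #

*Proof of Theorem 5.1.* A planar skeleton has smooth neighborhoods of arbitrarily small excess area that retract onto its graph of balls and tubes. Their number of holes is at most the number of tubes. Lemma 5.4 thus gives (ii) and the upper bound in (i).

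For the lower bound, take $h=h(\Pi_X)$ and $b=\lfloor c_0k\rfloor$ in Lemma 5.3. Since $\operatorname{rank}\Pi_X\le k+M$,

$$b\le2C_0M\bigl(1+\sqrt{hb/n}\bigr).$$

If $C$ is large enough, then $b\ge4C_0M$ and $b\ge c_0k/2$. It follows that

$$h\ge\frac{nb}{16C_0^2M^2}\ge\frac{c_0\,nk}{32C_0^2M^2}.$$

For (iii), let $X$ be the design matrix of the polynomials of degree $\le m$. It is in general position, and $\operatorname{rank}\Pi_X=k=M+m+1\le2M$. Since $q(0,b)=M$, Lemma 5.3 with $b=M+1$ shows that $\Pi_X$ is not in the closure of $\mathcal S_0$. #

**Remarks 5.5.** (i) To obtain Corollary 1.3(i), take a Vandermonde matrix $X$ with $k=\lfloor n/2\rfloor$ columns. The projection $\Pi_X$ is a limit of proper matrices. So if $h<cM^{-2}nk$, then $\mathcal S_h$ misses every proper matrix in a neighborhood of $\Pi_X$.

(ii) The orders in $n$ and $k$ are exact for fixed $m$. We have not determined the best dependence on $m$.

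## 6. Extension to Higher Dimensions.

When $d\ge3$, a skeleton does not separate space. Its loops can then be spanned at an arbitrarily small cost in volume, which is all that Lemma 5.4 requires.

**Theorem 6.1.** *Let $d\ge3$ and $m>d/2$, and let Assumption 1 hold. A matrix is proper if and only if it equals $A(\Omega,\lambda)$ for some $\lambda>0$ and some $\Omega\supset\Delta_n$ that is the image of a ball under a diffeomorphism of $\mathbb R^d$.*

*Proof.* Hat matrices are proper by Proposition 2.1. Conversely, let $A$ be proper, and take $Y$ and $\delta$ from Lemma 5.4. Choose concentric open balls with $Y\subset B$ and $\overline B\subset B'$. Removing disjoint smooth closed balls from $B'$ leaves a connected set. Removing thin tubes about arcs keeps it connected, because arcs have codimension at least two. So $B'\setminus Y$ is connected.

By Vitali's theorem, finitely many disjoint closed balls in $B'\setminus Y$ cover all of it except a set of measure less than $\delta$. There is a diffeomorphism $\Phi$, supported in $B'\setminus Y$, that moves all these balls into $B'\setminus\overline B$. To construct it, move their centers there along paths in $B'\setminus Y$, and precede this map by one that shrinks each ball sufficiently close to its center.

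The domain $\Phi^{-1}(B)$ lies in $B'$, contains $Y$, and misses the chosen balls. Its excess measure over $Y$ is therefore less than $\delta$. By Lemma 5.4, a diffeomorphic image of it has hat matrix $A$. #
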